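# Nearly tight SETH lower bounds for tarification with a bounded number of tariff arcs

Claude

*Autonomous unpublished manuscript*

## Abstract

A leader sets tariffs on $m$ arcs of a network so as to maximize his revenue from $n$ clients. For fixed $m$, van Hoesel, van der Kraaij, Mannino, Oriolo and Bouhtou solved this problem for linear tariffs by $O(n^{4^m})$ linear programs. They solved it for one fixed charge arc in time $O(n^3)$. We determine how far these exponents can be lowered, assuming the Strong Exponential Time Hypothesis (SETH).

In their model, where the competitors may levy fixed charges, the best exponent is $(1-o(1))m$ for linear tariffs and $(2-o(1))m$ for fixed charge tariffs, as $m$ grows. For one fixed charge arc the best exponent is exactly 2. The lower bounds hold for numbers of $O(\log n)$ bits, and already for approximation within a factor $1-1/n$. For one fixed charge arc we also give a $(1-\varepsilon)$-approximation in time $n+\varepsilon^{-2}$, up to logarithmic factors. Under SETH this exponent is optimal too.

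*Subject Classification:* Networks, Bilevel Programs, Fine-Grained Complexity.

## 1 Introduction

In the tarification problem one agent, the leader, owns some arcs of a network and announces tariffs for them. The other arcs belong to competitors whose prices are known. Each client then sends his demand along a cheapest path, and the leader wants to collect as much as possible. We write $m$ for the number of tariff arcs and $n$ for the number of clients.

The bilevel formulation is due to Labbé et al. [13]. Roch et al. [15] proved the problem strongly NP-hard, and Joret [12] proved it APX-hard. These reductions need many tariff arcs. For fixed $m$ and linear tariffs, van Hoesel et al. [9] reduced the problem to $O(n^{4^m})$ linear programs; Bui et al. [5] later gave another proof of polynomiality. Van Hoesel et al. also solved the case of one arc with a fixed charge tariff $f+vd$ in time $O(n^3)$, and asked about a bounded number of such arcs. For a single two-part tariff, Balcan et al. [3] enumerate the cells of an arrangement in time quadratic in the number of buyers.

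The standard arrangement argument gives exponent $m$ for linear tariffs and $2m$ for fixed charge tariffs. This amounts to exhaustive search, with one factor $n$ for each number that the leader chooses. We know of no published superlinear lower bound for any fixed $m$.

We show that under SETH exhaustive search is essentially optimal. For every $\delta>0$ and every sufficiently large fixed $m$, linear tariffs cannot be optimized in time $O(n^{(1-\delta)m})$, and fixed charge tariffs cannot be optimized in time $O(n^{(2-\delta)m})$ (theorem 3). In these instances the competitors use fixed charge tariffs, as the model of [9] allows. For a single fixed charge arc we exclude time $O(n^{2-\delta})$, even when the number of different demands is a constant depending on $\delta$. More generally, a single polynomial tariff with $r\ge2$ coefficients has exponent exactly $r$ (theorem 4). The same exponent governs the dependence on the accuracy of approximation (theorem 5).

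The main difficulty is that a client sees only one number, the total price of his path. That number distinguishes about $n$ cases, while the tariffs together must encode almost $n^m$ or $n^{2m}$ truth assignments. We store blocks of variables as residues of prices modulo different primes. A client's demand and path determine which residues survive in his total price. To keep the arcs on a path from disturbing each other, some residues must be left at zero. We prove that a vanishing fraction of them suffices.

Several ingredients are borrowed. Splitting a formula into blocks follows Pătraşcu and Williams [14]. Abboud et al. [1] encode sparse formulas in separate digits of integers, and Williams [16] uses Chinese remaindering to reduce dimension in SETH reductions. Our groups of clients are discrete versions of the equal revenue distribution familiar from pricing theory. Geometric price grids for a constant number of items are due to Hartline and Koltun [8].

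Quadratic lower bounds in the plane have traditionally rested on the 3SUM hypothesis, which Alman and Vassilevska Williams [2] recently refuted. Fischer [7] bases such bounds on a hypothesis about arithmetic progressions instead, and [17] studies the complexity of finding progressions and collinear points. For one fixed charge arc, the intermediate problem in our lemma 1 is a collinearity problem of this kind. We claim no priority for its hardness. Our contribution is the encoding over many arcs and the resulting bounds for revenue maximization.

We first describe the model and record the upper bound. We then develop one reduction, and apply it to a bounded number of arcs and to a single arc.

## 2 Model

The arcs of a directed graph are divided into tariff arcs $T=\{1,\dots,m\}$ and fixed cost arcs. Each of the $n$ clients $k$ has a source, a target and a positive integer demand $d_k$. Routing a demand $d$ over a fixed cost arc $a$ costs a known amount $\gamma_a(d)\ge0$. Every client has a path without tariff arcs. He takes a cheapest path, and breaks ties in favor of the leader.

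A *pricing strategy* is given by an integer $r\ge1$ and an exponent $e\in\{0,1\}$. The leader chooses coefficients $t_{aj}\ge0$, and a demand $d>0$ on arc $a\in T$ costs

$$\rho_a(d)=d^{\,e}g_a(d),\qquad g_a(d)=\sum_{j=0}^{r-1}t_{aj}d^{\,j}.\tag{1}$$

Linear tarification is the case $(r,e)=(1,1)$, and fixed charge tarification is the case $(r,e)=(2,0)$. We denote the leader's revenue by $R(t)$ and its supremum by $\mathrm{OPT}$.

We call an instance *simple* if it has the following properties:

- The network is acyclic and has at most $3n$ arcs.
- Every fixed cost has the form $\gamma_a(d)=f_a+v_ad$.
- All numbers in the instance are nonnegative integers of value at most $n^4$.

An *estimate* is a number between $(1-1/n)\mathrm{OPT}$ and $\mathrm{OPT}$. Our lower bounds concern estimates for simple instances, so they apply in particular to exact algorithms.

SETH [10] asserts that for every $\beta>0$ there is an $h$ such that satisfiability of $h$-CNF formulas with $\nu$ variables cannot be decided in time $O(2^{(1-\beta)\nu})$. Our reductions are deterministic. Under the randomized form of SETH they also exclude randomized algorithms.

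For the upper bound we use the shortest paths graph model of Bouhtou et al. [4], which replaces each stretch of fixed cost arcs by a shortest one. It is computed by $m+1$ shortest path calculations per client. It leaves each client with $O(m!)$ candidate paths [9, lemma 2].

**Theorem 1.** *Fix $m$ and a pricing strategy with $rm\ge2$. Given the shortest paths graph model, optimal tariffs can be found with $O(n^{rm})$ arithmetic operations.*

*Proof.* The length of a path is an affine function of $t\in\mathbb R^{rm}$. Take the coordinate hyperplanes and, for every client, the hyperplanes on which two of his candidate paths have equal length. This gives $O(n)$ hyperplanes.

Consider a relatively open face of their arrangement in the nonnegative orthant. On this face each client has a constant set of shortest paths, from which he selects one of least fixed cost. Hence $R$ agrees with a linear function $\lambda$ on the face. The selected paths remain shortest on its closure, so $R\ge\lambda$ there. The closure is a pointed polyhedron and $R$ is bounded, so $\lambda$ attains its maximum at a vertex. Thus some vertex of the arrangement is optimal.

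Every vertex lies in one of the $O(n^{rm-2})$ planes obtained by intersecting $rm-2$ independent hyperplanes. In each plane, construct the induced arrangement of lines in $O(n^2)$ operations [6]. Walk along each line within the orthant, maintaining the linear function that gives the revenue. When a hyperplane is crossed, recompute the path of the client it belongs to, both at the crossing and just after it. Each hyperplane is crossed at most once, so a line takes $O(n)$ operations. This evaluates $R$ at every vertex. $\square$

## 3 Encoding Constraints in Tariffs

A *constraint system* has variables with values in $\{0,\dots,B-1\}$. A constraint consists of a nonempty set of at most $h$ variables, called its scope, and a table of allowed combinations of values. We merge constraints with the same scope. Two different variables are *neighbors* if they share a scope.

A *layout* with $w$ rows on $m$ arcs puts the variables $x$ into distinct cells $(i(x),a(x))$ of the table $\{1,\dots,w\}\times T$, subject to one condition:

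$$\text{if $x,y$ are neighbors and $a(x)\ne a(y)$, then the cell $(i(x),a(y))$ is empty.}\tag{2}$$

In particular, neighbors lie in different rows.

In this section we turn a system with a layout into a tarification instance with roughly $B^{w/r}$ clients. The numbers $r,e,m,w,h$ are fixed, constants in $O(\cdot)$ may depend on them, and $B\ge r$ is sufficiently large. There are at most $2^{wm}=O(1)$ constraints.

For an example of the encoding, take one fixed charge arc with integer $f$ and $v$. Store one variable as $f+v$ modulo 5, and another as $f+2v$ modulo 7. A client with demand 16 pays $f+16v$. This price reveals both variables, because $16\equiv1\pmod5$ and $16\equiv2\pmod7$.

In general, let $p_1,\dots,p_w$ be the first $w$ primes larger than $B$. They are at most $2^wB$ by Bertrand's postulate. Let $j(i)\in\{1,\dots,r\}$ be congruent to $i$ modulo $r$. The content of cell $(i,a)$ will be stored as $g_a(j(i))\bmod p_i$. Put

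$$M_j=\prod_{i:\,j(i)=j}p_i,\qquad L=r\,(r+1)!\,\max_jM_j.$$

Then $B\le L=O(B^{w/r+1})$.

For each constraint, with scope $Y$, choose a demand $d>r$ such that

$$d\equiv j(i(x))\pmod{p_{i(x)}}\qquad\text{for all }x\in Y.\tag{3}$$

The primes involved are distinct, so the Chinese remainder theorem applies. By adding multiples of their product, we can give different constraints different demands, all of size $O(B^h)$. Let $D$ be the maximum of $r$ and these demands, and define

$$\eta=\frac1{3rmD^{r-1}},\qquad J=\mathbb Z\cap[L,\,L/\eta].$$

A *test* is a triple $(d,S,Z)$ consisting of a demand, a nonempty set $S\subseteq T$ and a set $Z\subseteq J$. Its *value* for polynomials $g_1,\dots,g_m$ is $\sum_{a\in S}g_a(d)$. The test is *passed* if its value lies in $Z$. We use two kinds of tests.

- For each $a\in T$ and $j\in\{1,\dots,r\}$ there is an *anchor test* $(j,\{a\},Z)$. Here $Z$ consists of those $z\in J$ that are divisible by $p_i$ whenever $j(i)=j$ and the cell $(i,a)$ is empty. This set is nonempty, since $J$ contains a multiple of $M_j$.
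- For each constraint, with scope $Y$ and demand $d$, there is a *constraint test* $(d,S,Z)$. Here $S=\{a(x):x\in Y\}$, and $Z$ consists of those $z\in J$ for which $(z\bmod p_{i(x)})_{x\in Y}$ is an allowed combination.

Let $q=O(1)$ be the number of tests.

**Lemma 1.** *If the constraint system is satisfiable, then some polynomials of degree less than $r$ with nonnegative coefficients pass all tests. Conversely, suppose that for some real polynomials of degree less than $r$, the value of every test $(d,S,Z)$ is within $\eta$ of an element of $Z$. Then the system is satisfiable.*

*Proof.* Consider the Lagrange polynomials for the points $1,\dots,r$:

$$\Lambda_j(d)=\prod_{l\ne j}\frac{d-l}{j-l}=(-1)^{r-j}\binom{d-1}{j-1}\binom{d-j-1}{r-j}.$$

They take integer values at integers, and $(r-1)!\,\Lambda_j$ has integer coefficients. The coefficients of $\Lambda_j$ are at most $(r+1)!$ in absolute value, and $|\Lambda_j(d)|\le D^{r-1}$ for $1\le d\le D$.

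Suppose that $g_1,\dots,g_m$ have degree less than $r$ and pass the anchor tests. Then $g_a=\sum_jg_a(j)\Lambda_j$ is integer-valued, and $(r-1)!\,g_a$ has integer coefficients. Since $p_i>r$, the residue of $g_a(d)$ modulo $p_i$ depends only on that of $d$. Take a constraint test $(d,S,Z)$ and a variable $x$ in its scope, and put $i=i(x)$. Then

$$\sum_{a\in S}g_a(d)\equiv\sum_{a\in S}g_a(j(i))\equiv g_{a(x)}(j(i))\pmod{p_i}.\tag{4}$$

The first congruence follows from (3). For the second, (2) shows that the cell $(i,a)$ is empty for each $a\in S\setminus\{a(x)\}$. The anchor tests make the corresponding terms divisible by $p_i$.

Now take a satisfying assignment. Write the value of each variable in its cell, and zero in the empty cells. Let $o(d)=2L(1+d+\dots+d^{r-1})$. Choose integers $0\le y_{aj}<M_j$ such that $o(j)+y_{aj}$ is congruent modulo $p_i$ to the content of cell $(i,a)$, for all $i$ with $j(i)=j$. Put

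$$g_a=o+\sum_{j=1}^ry_{aj}\Lambda_j.$$

All $r$ coefficients of $g_a$ lie in $[L,3L]$, so the value of every test is an integer in $J$. The anchor tests are passed by construction, and the constraint tests are passed by (4).

For the converse, let $\hat g_a(j)$ be an element of the anchor set for $(a,j)$ within $\eta$ of $g_a(j)$. Extend $\hat g_a$ by interpolation. These polynomials pass the anchor tests, and $|\hat g_a(d)-g_a(d)|\le\eta rD^{r-1}$ for $1\le d\le D$. Replacing $g$ by $\hat g$ therefore changes the value of a test by at most $1/3$. The new value is an integer within $1/3+\eta<1$ of an element of $Z$, so it belongs to $Z$. By (4), assigning $\hat g_{a(x)}(j(i(x)))\bmod p_{i(x)}$ to each constrained variable $x$ satisfies all constraints. $\square$

Next we represent each test by a group of clients. Put

$$P=DL/\eta,\qquad C=2qP^2/\eta.$$

For a test $(d,S,Z)$, let $b_1<\dots<b_s$ be the numbers $d^ez$ with $z\in Z$. They lie in $[L,P]$. For $l<s$ create $\lfloor C/b_l\rfloor-\lfloor C/b_{l+1}\rfloor$ clients with *budget* $b_l$, and create $\lfloor C/b_s\rfloor$ clients with budget $b_s$. All have demand $d$. Exactly $\lfloor C/b_l\rfloor$ clients of the group then have budget at least $b_l$. If $Z$ is empty, so is the group.

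The anchor sets are nonempty and $C/P$ is an integer. The total number of clients therefore satisfies

$$P\le\frac CP\le n\le\frac{qC}L=\frac{2q^2D^2L}{\eta^3}=O(D^{3r-1}L).\tag{5}$$

All groups have to share the same $m$ tariff arcs. The competitors' fixed charges will keep each group on its own route.

**Lemma 2.** *There is a simple instance with these clients in which a client of the test $(d,S,Z)$ with budget $b$ pays the leader $\pi=\sum_{a\in S}\rho_a(d)$ if $\pi\le b$, and pays him nothing otherwise.*

*Proof.* Let the tariff arcs be disjoint, with arc $a$ running from $a^-$ to $a^+$. Consider a constraint test with demand $d'$. For every two consecutive elements $a<a'$ of its arc set, add a *connector* from $a^+$ to $(a')^-$. Its cost for a demand $d$ is

$$(P+1)(a'-a)\bigl(d'^2+2(D-d')d\bigr)=(P+1)(a'-a)\bigl(2Dd-d^2+(d-d')^2\bigr).\tag{6}$$

The left side shows that this is a fixed charge tariff with nonnegative coefficients.

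Consider a client of the test $(d,S,Z)$ with budget $b$. Let $\underline a=\min S$, $\overline a=\max S$ and

$$F=(P+1)(\overline a-\underline a)(2Dd-d^2).$$

His target is $\overline a^{\,+}$. He has a private source, with a free arc to $\underline a^-$ and a bypass of cost $F+b$ to his target.

Along any path from $\underline a^-$ to $\overline a^{\,+}$, the factors $a'-a$ of the connectors add up to $\overline a-\underline a$. If $|S|=1$, the only such path is the tariff arc itself. Otherwise the client belongs to a constraint test, and the other constraint tests have different demands. By (6), a path containing one of their connectors costs at least $F+P+1$, which is more than the bypass. The only remaining path uses exactly the tariff arcs in $S$ and costs $F+\pi$. The client takes it precisely when $\pi\le b$.

The network is acyclic and has $2n+O(1)$ arcs. Since $D\le P\le n$, all its numbers are $O(n^3)$. Since $n\ge B$, the instance is simple for large $B$. $\square$

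**Lemma 3.** *If the constraint system is satisfiable, then $\mathrm{OPT}>q(C-P)$. Otherwise $\mathrm{OPT}\le q(C-2P)$.*

*Proof.* Suppose that the group of a test faces the price $\pi$. Let $b$ be the least of its numbers $b_l$ with $b_l\ge\pi$. The group pays $\pi\lfloor C/b\rfloor$, or nothing if $b$ does not exist. Thus it never pays more than $C$. If the test is passed, then $\pi=b$ and the group pays more than $C-P$. With lemma 1 this proves the first claim.

Suppose that some tariffs earn at least $q(C-2P)$. Then every group pays at least $C-2qP>0$. So $b$ exists for every group, and $\pi C/b\ge C-2qP$. This gives

$$0\le b-\pi\le\frac{2qPb}C\le\eta.$$

Dividing by $d^e\ge1$ shows that the value of the test is within $\eta$ of an element of $Z$. By lemma 1 the system is satisfiable. $\square$

**Theorem 2.** *Fix $r,e,m,w,h$, and let $c=3rh+1$. Given a constraint system with a layout of $w$ rows on $m$ arcs, and with $B$ sufficiently large, one can construct a simple instance in time $O(B^{w/r+c})$ with the following properties. It has $m$ tariff arcs, $O(B^{w/r+c})$ clients and at most $r+2^{wm}$ different demands. Any estimate for it decides whether the system is satisfiable.*

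*Proof.* By (5), we have $n=O(B^{w/r+c-h})$. The same bound holds for $|J|$. We find the primes by a sieve, list each set $Z$ by running through $J$, and write down the network. The spare factor $B^h$ absorbs logarithmic factors.

If the system is unsatisfiable, an estimate is at most $q(C-2P)$. If it is satisfiable, then $1/n\le P/C$ shows that an estimate is at least

$$(1-P/C)\,q(C-P)>q(C-2P).\qquad\square$$

The constant $c$ does not depend on $w$. We will make it negligible by taking many rows.

## 4 Bounded Arcs Tarification Problem

Partition the variables of an $h$-CNF formula into a constant number of blocks, and pad the blocks to a common size $\log_2B$. Regard each block as one variable with $B$ values. A clause meets at most $h$ blocks, so we obtain an equivalent constraint system. Its tables can be computed in time $B^h$ times a polynomial in the size of the formula.

To get a strong bound from theorem 2, we need a layout in which nearly all cells are occupied by blocks of nearly equal size. This is possible when the formula is sparse. Call two Boolean variables neighbors if they share a clause. The following consequence of sparsification is standard.

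**Lemma 4.** *Assume SETH. For every $\beta\in(0,1)$ there are $h$ and $\Delta\ge1$ such that satisfiability cannot be decided in time $O(2^{(1-\beta)\nu})$ for $h$-CNF formulas in which each of the $\nu$ variables has at most $\Delta$ neighbors.*

*Proof.* Put $\alpha=\beta/4$, and choose $h$ such that $h$-SAT has no $O(2^{(1-\alpha)\nu})$ algorithm. The sparsification lemma [11] writes an $h$-CNF formula as a disjunction of at most $2^{\alpha\nu}$ such formulas, in time $2^{\alpha\nu}\nu^{O(1)}$. Each has at most $\kappa\nu$ clauses, where $\kappa$ depends only on $h$ and $\alpha$.

In each of these formulas, at most $\alpha\nu$ variables occur in more than $h\kappa/\alpha$ clauses. Try all values for those variables. Every remaining variable has at most $\Delta=\lceil h^2\kappa/\alpha\rceil$ neighbors. An algorithm as in the statement would thus solve $h$-SAT in time $2^{(1-\beta+2\alpha)\nu}\nu^{O(1)}=O(2^{(1-\alpha)\nu})$. $\square$

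The next lemma shows that $\Delta$ empty cells per row are enough, however many arcs there are.

**Lemma 5.** *Fix $m>\Delta$ and $s\ge1$, and put $w=s\binom m\Delta$. Let a formula have $\nu$ variables, each with at most $\Delta$ neighbors. In polynomial time one can partition its variables into blocks of size at most*

$$\frac{\nu}{w(m-\Delta)}+O(\sqrt\nu),$$

*and find a layout of the resulting constraint system with $w$ rows on $m$ arcs.*

*Proof.* A *type* is a pair $(I,a)$ with $I\subset T$, $|I|=\Delta$ and $a\in T\setminus I$. There are $\Gamma=\binom m\Delta(m-\Delta)$ types.

Give each Boolean variable $x$ an independent, uniformly random ordering of $T$. Let $a(x)$ be the first arc in this ordering. To form $I(x)$, start with the arcs $a(y)\ne a(x)$ of the neighbors $y$ of $x$. Complete this set to size $\Delta$ with the earliest unused arcs in the ordering of $x$, omitting $a(x)$. The type of $x$ is $(I(x),a(x))$.

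Renaming the arcs by a permutation preserves the distribution of the orderings, and permutations act transitively on types. Hence the type of each variable is uniformly distributed. Let $\nu_\sigma$ count the variables of type $\sigma$, and put

$$\Phi=\sum_\sigma(\nu_\sigma-\nu/\Gamma)^2.$$

The type of $x$ depends only on the orderings of $x$ and its neighbors. It is therefore independent of the type of $y$ for all but at most $\Delta^2+1$ variables $y$. It follows that $\mathbb E\Phi=\sum_\sigma\operatorname{Var}\nu_\sigma=O(\nu)$.

When expanded, $\Phi$ is a sum of $O(\nu^2)$ terms, each depending on at most $2\Delta+2$ orderings. Its conditional expectations can thus be computed in polynomial time. Fix the orderings one at a time without increasing the conditional expectation. In the end $\Phi=O(\nu)$, so every type has at most $\nu/\Gamma+O(\sqrt\nu)$ variables.

Split each type evenly into $s$ blocks. These have the stated size, because $s\Gamma=w(m-\Delta)$. Index the rows by the pairs $(I,l)$ with $1\le l\le s$. Put the $l$-th block of type $(I,a)$ in row $(I,l)$ and column $a$. In this row, the columns belonging to $I$ remain empty.

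If two blocks in different columns meet a common clause, they contain neighbors $x$ and $y$ with $a(x)\ne a(y)$. Then $a(y)\in I(x)$, which proves (2). $\square$

**Theorem 3.** *Assume SETH. For every $\delta>0$ there is an $m_0$ such that the following holds for every fixed $m\ge m_0$ and every pricing strategy $(r,e)$. No algorithm computes estimates for simple instances with $m$ tariff arcs in time $O(n^{(1-\delta)rm})$.*

*Proof.* We may assume $\delta\le1/2$. Take $h$ and $\Delta$ from lemma 4 with $\beta=\delta/4$, and let $m_0=\lceil2\Delta/\delta\rceil$. For $m\ge m_0$ we have $(1-\delta)rm\ge1$ and

$$\frac{(1-\delta)m}{m-\Delta}\le\frac{1-\delta}{1-\delta/2}\le1-\frac\delta2.$$

Suppose that the algorithm exists. Let $c=3rh+1$, and choose $s$ so that $w=s\binom m\Delta\ge8cr/\delta$.

Given a formula as in lemma 4, lemma 5 produces a constraint system and a layout with

$$\log_2B=\frac\nu{w(m-\Delta)}+O(\sqrt\nu).$$

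Apply theorem 2 and run the algorithm. This decides satisfiability in time $O(B^{(w/r+c)(1-\delta)rm})$, a bound that also covers the construction. Its binary logarithm is

$$\frac{(1-\delta)m}{m-\Delta}\Bigl(1+\frac{cr}w\Bigr)\nu+O(\sqrt\nu)\le\Bigl(1-\frac{3\delta}8\Bigr)\nu+O(\sqrt\nu).$$

This contradicts lemma 4. $\square$

Under SETH, theorems 1 and 3 show that the exponent $4^m$ of [9] can be replaced by $m$, but not by any smaller constant multiple of $m$. For the fixed charge problem left open there, the best exponent is $(2-o(1))m$.

The competitors' fixed charges serve only to give each client a prescribed bundle of arcs. If we take $(r,e)=(1,0)$ and omit the network, the same proof applies to pricing $m$ items in unlimited supply for $n$ single-minded customers. Under SETH that problem also has no $O(n^{(1-\delta)m})$ algorithm for $m\ge m_0$.

## 5 Single Arc Fixed Charge Tarification

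With one tariff arc, client $k$ is described by his demand $d_k$ and a budget $b_k$. The budget is the amount he saves when the arc is free, called $\Delta c_k$ in [9]. He pays $\rho(d_k)$ if this is at most $b_k$. Condition (2) is now vacuous. No cells are lost, and we obtain the exact exponent.

**Theorem 4.** *Assume SETH, and fix a pricing strategy with $r\ge2$. For every $\delta>0$ there is a constant $q_0$ such that no algorithm computes estimates in time $O(n^{r-\delta})$ for simple instances with one tariff arc and at most $q_0$ different demands. In particular, single arc fixed charge tarification cannot be solved in time $O(n^{2-\delta})$.*

*Proof.* We may assume $\delta\le1$. Choose $h$ such that $h$-SAT cannot be solved in time $O(2^{(1-\delta/(2r))\nu})$. Put $c=3rh+1$, $w=\lceil2cr^2/\delta\rceil$ and $q_0=r+2^w$.

Split the variables of a formula into $w$ blocks, with $B=2^{\lceil\nu/w\rceil}$. Giving each block its own row is a layout on one arc. By theorem 2, an algorithm as in the statement decides the formula in time

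$$O\bigl(B^{(w/r+c)(r-\delta)}\bigr)=O\bigl(2^{(1-\delta/r+cr/w)\nu}\bigr)=O\bigl(2^{(1-\delta/(2r))\nu}\bigr),$$

a contradiction. $\square$

The hard instances have a relative gap of at least $1/n$, so they also limit approximation schemes. This limit is attained. We use a geometric grid of tariffs, as in [8], and evaluate all its points at once by a convolution.

**Theorem 5.** *Fix a pricing strategy with $r\ge2$. Given are one tariff arc and $n$ clients whose demands and budgets are positive integers at most $U$. For $0<\varepsilon<1$, tariffs with revenue at least $(1-\varepsilon)\mathrm{OPT}$, together with a number between $(1-\varepsilon)\mathrm{OPT}$ and $\mathrm{OPT}$, can be computed in time*

$$(n+\varepsilon^{-r})\log^{O(1)}(2nU/\varepsilon).$$

*Under SETH, the factor $n+\varepsilon^{-r}$ cannot be replaced by $(n+1/\varepsilon)^{r-\delta}$ for any $\delta>0$.*

*Proof.* The last claim follows from theorem 4 with $\varepsilon=1/n$.

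For the algorithm, put $\theta=1+\varepsilon$ and $\omega_{kj}=d_k^{\,e+j}/b_k\in[1/U,U^r]$. Write $y_k(t)=\sum_jt_j\omega_{kj}$. Client $k$ pays $b_ky_k(t)$ if $y_k(t)\le1$, and nothing otherwise.

Choose vectors $u_k\in\mathbb Z^r$ with $\omega_{kj}\le\theta^{u_{kj}}\le\theta^2\omega_{kj}$. For $i\in\mathbb Z^r$ let $t(i)=(\theta^{i_j})_j$, and let $\psi(i)$ be a dyadic number between $\sum_j\theta^{i_j}$ and $\theta\sum_j\theta^{i_j}$. Then

$$y_k(t(i))\le\psi(i+u_k)\le\theta^3y_k(t(i)).\tag{7}$$

Let $\varphi(i)=\psi(i)$ if $\psi(i)\le1$, and $\varphi(i)=0$ otherwise. By (7), the function

$$R'(i)=\sum_kb_k\,\varphi(i+u_k)$$

satisfies $R'(i)\le\theta^3R(t(i))$.

Let $t^*$ be optimal. Some client accepts it, so all $t_j^*\le U$. Define

$$t'_j=\theta^{-4}\Bigl((1-\varepsilon)t_j^*+\frac{\varepsilon}{rU^r}\Bigr),\qquad i^*_j=\lceil\log_\theta t'_j\rceil.$$

For every client with $y_k(t^*)\le1$, inequality (7) gives

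$$\theta^{-4}(1-\varepsilon)y_k(t^*)\le\psi(i^*+u_k)\le\theta^4y_k(t')\le1.$$

Hence $R'(i^*)\ge\theta^{-4}(1-\varepsilon)\mathrm{OPT}$.

The vector $i^*$ and all the $u_k$ lie in a known cube around the origin, of side $O(\varepsilon^{-1}\log(2U/\varepsilon))$. Let $i$ maximize $R'$ on this cube. Then

$$(1-8\varepsilon)\mathrm{OPT}\le\theta^{-7}(1-\varepsilon)\mathrm{OPT}\le\theta^{-3}R'(i)\le R(t(i))\le\mathrm{OPT}.$$

We round the coefficients of $t(i)$ down, within a factor $\theta$, to numbers of logarithmic length. This loses no client, and leaves a revenue of at least $(1-9\varepsilon)\mathrm{OPT}$.

It remains to compute $R'$ on the cube. It is the cross-correlation of $\varphi$ with the array $u\mapsto\sum_{k:\,u_k=u}b_k$. The relevant parts of both arrays have $O(\varepsilon^{-r}\log^r(2U/\varepsilon))$ entries. The slack in the definitions of $u_k$ and $\psi$ lets us work with $O(\log(2nU/\varepsilon))$ bits throughout. After the arrays are packed into two integers, one fast integer multiplication gives the correlation within the stated time. Finally, replace $\varepsilon$ by $\varepsilon/9$. $\square$

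## 6 Conclusion

Under SETH, the cubic algorithm of van Hoesel et al. for one fixed charge arc can be improved to exponent 2 and no further. For $m$ arcs, the best exponent is asymptotically the number of coefficients that the leader chooses: $m$ for linear tariffs and $2m$ for fixed charge tariffs. Allowing a relative error of $1/n$ does not help in either case.

Two questions remain. Theorem 3 is asymptotic in $m$, and does not give the exponent for a particular small case such as two fixed charge arcs. Furthermore, lemma 2 uses competitors whose unit prices depend on the demand. If all competitors price linearly, all clients agree on the cheapest connection between two tariff arcs, and our network no longer separates the groups. We do not know whether linear tarification still has exponent $(1-o(1))m$ under that restriction.
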